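# Distributed Prediction under Arbitrary Heterogeneity: Unknown Links Cost Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network whose nodes follow multi-index regressions with different unknown links and different index subspaces. Li et al. (2026) estimate these subspaces at the rate $N^{-1/2}+H\wedge n^{-1/2}$, where $n$ and $N$ are the local and total sample sizes and $H$ bounds the distances between the subspaces. They require $H$ to be small, and $n$ to exceed both a multiple of the dimension $p$ and a power of $N$. We remove these restrictions and determine the attainable risk for every pattern of heterogeneity. Up to constants and an additive term $p/N$, the attainable risk functions are those of an experiment that observes the projection matrices directly, in Gaussian noise of order $n^{-1/2}$. This holds for any number of nodes and any $n\ge2$, with unknown node-specific structural dimensions and no smoothness of the covariate distribution. In particular, one estimator attains the minimax squared rate $p/N+H^2\wedge(p/n)$ without knowing $H$, and also adapts to clusters and outlying nodes. The guarantees are statistical: the estimators use exhaustive search.

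**Keywords:** Heterogeneity, Minimax Rate, Multi-Index Model, Robust Test, Unidentifiable Parameter

## 1 Introduction

Predicting a response $Y$ from a covariate $x\in\mathbb R^p$ becomes tractable in high dimension when $E(Y\mid x)=g(\beta^\top x)$ for a matrix $\beta$ with few columns. Because the link $g$ is unknown, only the column space of $\beta$ can be identified. Suppose that $m$ nodes hold $n_1,\dots,n_m$ observations, $N$ in total, and that each node has its own link and subspace. When the projections onto these subspaces are within Frobenius distance $H$ of one another, Li et al. (2026, Theorem 3.1) bound the error of their trace-penalized estimator at node $j$ by

$$O_p\big(N^{-1/2}+H\wedge n_j^{-1/2}\big).\tag{1.1}$$

Their theorem assumes $H\le c(p/n_j)^{1/2}$, $\min_jn_j\ge\max(c_1p,N^{c_2})$, a known common structural dimension, and smooth conditional moments of the covariate. Three natural situations lie outside it.

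1. **Many small nodes.** A node may hold too few observations to estimate its link or its subspace, although the network holds many.
2. **Structured heterogeneity.** Two distant groups of nodes, or a single outlying node, make $H$ of order one. The diameter then says nothing about the gain from collaboration.
3. **Unknown dimensions.** The number of indices is rarely known and may differ between nodes. Li et al. list its selection as an open direction.

The first challenge is the bias caused by the unknown links. Semiparametric multi-task methods estimate nuisance functions and then fuse the target parameters (Bhattacharya et al., 2025; Chen and Mukherjee, 2026). The nuisance errors leave a remainder that does not shrink as nodes are added. For instance, the pooled rate of Chen and Mukherjee needs the number of nodes per cluster to be at most of the order of the local sample size. Results for very small tasks concern one subspace shared by all tasks (Kong et al., 2020; Duchi et al., 2022; Niu et al., 2024; Cai et al., 2026).

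The second challenge is the variety of similarity structures. Small diameter, clusters and outliers have each been analyzed for parametric models or mean vectors (Duan and Wang, 2023; Tian et al., 2023; Blanchard et al., 2024; Tian et al., 2026). These analyses rely on local estimates or gradients that are unavailable when each node has an unknown link and a few observations.

### 1.1 Our Contributions

We address both challenges with robust tests between configurations of subspaces. When the nodes share a covariate law, the covariates at any node are a random subset of the pooled covariates. Conditionally on the pool, the design is therefore known exactly, and no link has to be estimated consistently. This yields three results.

1. We prove a dimension-explicit form of (1.1) for all $H$, $m$, $p$ and $n_j\ge2$, with unknown structural dimensions (Theorem 3.1).
2. We show that every risk function attainable in a Gaussian denoising experiment is attainable in the semiparametric model, and conversely (Theorem 3.2). The comparison is pointwise in the parameter, so it covers every similarity structure and every adaptivity statement at once.
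3. We give one explicit estimator that adapts to diameter, clusters and outliers (Corollary 3.1), and a matching lower bound for the diameter class (Theorem 3.3).

Several ingredients are borrowed. Estimation by testing, and its connection with local entropy and Fano's inequality, are due to Le Cam (1973) and Birgé (1983, 2006). Products of two responses from one node appear in Kong et al. (2020) and Duchi et al. (2022). Partialling out goes back to Robinson (1988), and differencing within small cells is used by Robins et al. (2008). We use the influence function of Catoni (2012) and a comparison step in the style of Lepski (1990). We also use the permanent inequality of Carlen, Lieb and Loss (2006), which Eberhard (2015) applied to permutation statistics. The new elements are the tests of Proposition 2.1 and the equivalence they imply.

Section 2 constructs the estimators, Section 3 states the guarantees, and Section 4 concludes. The proofs are in the Appendix.

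## 2 Methodology

We first pair the observations, then build a test between two subspaces, and finally aggregate the tests.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$, $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. Fix $d<p$, and let $\mathcal G$ be the set of orthogonal projection matrices on $\mathbb R^p$ with rank between $1$ and $d$. For $\mathbf P,\mathbf Q\in\mathcal G^m$ and $J\subset\{1,\dots,m\}$, put

$$D_J^2(\mathbf P,\mathbf Q)=\sum_{j\in J}n_j\|P_j-Q_j\|_F^2 .$$

We omit $J$ when it contains all nodes, so that $D^2\le2dN$. A set is $\varepsilon$-separated if its pairwise distances exceed $\varepsilon$. Constants $c,C,C_0,\dots$ depend only on the numbers $(d,s,L,\kappa)$ of Section 3, never on $p$, $m$ or the $n_j$.

### 2.1 Model and Pooled Covariates

The nodes are independent. Node $j$ holds $n_j\ge2$ independent copies of $(x,Y)$ with

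$$E(Y\mid x)=f_j(x)=g_j(\beta_j^\top x).$$

Here $\beta_j$ has $d_j\le d$ orthonormal columns, and $g_j$ and $d_j$ are unknown. The target is $\mathbf P=(P_1,\dots,P_m)$, where $P_j=\beta_j\beta_j^\top$.

Split the data of node $j$ into $\lfloor n_j/2\rfloor$ disjoint pairs $\{(x_i',Y_i'),(x_i,Y_i)\}$, indexed by $i\in I_j$. The total number $M$ of pairs lies between $N/3$ and $N/2$. Let $\mu'$ and $\mu$ be the empirical measures of all the $x_i'$ and of all the $x_i$. We call them the two *pools*.

### 2.2 Pairwise Tests between Subspaces

Let $\mathcal N$ be a maximal $(p/N)^{1/2}$-separated subset of $\mathcal G$. List each pair of distinct members once, as $(Q,Q')$ with $\operatorname{rank}Q\le\operatorname{rank}Q'=r$, and put $\delta=\|Q-Q'\|_F$. Let $U,V$ be orthonormal bases of their ranges. When the ranks agree, choose them with $\|U-V\|_F\le\delta$ (Lemma A.1). The positive constants $R,\theta,b,\tau,\gamma,\lambda$ and $\delta_0<1$ below are fixed in Appendix A.2.

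**Residual operator.** Divide $[-R,R)^{\operatorname{rank}Q}$ into congruent cubes, $\lceil(\theta M)^{1/d}\rceil$ along each axis. Let $\mathcal V\subset L^2(\mu)$ consist of the functions that equal a polynomial in $U^\top x$ of degree less than $s$ on each cube, and are arbitrary where $U^\top x$ lies outside the cubes. Let $\mathcal R$ be the orthogonal projection onto $\mathcal V^\perp$. It nearly annihilates smooth functions of $U^\top x$.

**Pilot operator.** Divide $\mathbb R^r$ into cubes of side $b$. Call a cube $B$ *good* if $\mu'(V^\top x\in B)\ge\tau b^r$ and the covariance matrix of $V^\top x$ under $\mu'(\cdot\mid V^\top x\in B)$ is at least $\gamma b^2I$. For a good cube, let $\bar f_B$ be the mean of $f$ under this conditional measure, and $v_B(f)$ the slope of its least squares affine fit on $V^\top x$. For other cubes set both to zero. With $B$ the cube containing $V^\top x$, define the linear map

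$$\mathcal Lf(x)=\begin{cases}\bar f_B,&\delta>\delta_0,\\ v_B(f)^\top(V-U)^\top x,&\delta\le\delta_0.\end{cases}$$

In the second case the ranks agree, because $\delta<1$.

**Test statistic.** For $x'$ in the first pool, let $k(x',\cdot)=M\,\mathcal R\mathcal L1_{\{x'\}}$. The kernel $k$ depends on the data only through the pools, and

$$\iint f(x')f(x)k(x',x)\,d\mu'(x')\,d\mu(x)=\langle\mathcal Rf,\mathcal Lf\rangle_\mu.\tag{2.1}$$

With $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$, set $T_j(Q,Q)=0$ and

$$X_i=Y_i'Y_i\,k(x_i',x_i)-\frac{\kappa^2\delta^2}{128},\qquad T_j(Q',Q)=-T_j(Q,Q')=\frac12\sum_{i\in I_j}\psi(\lambda X_i).$$

Large values of $T_j$ favor its first argument.

**Proposition 2.1.** *Assume Conditions (A1)–(A4) of Section 3 and $N\ge C_0p$. There are constants $a,A>0$ and an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-cN}$ such that, for all $J$ and all $\mathbf Q,\mathbf Q'\in\mathcal N^m$,*

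$$E\Big[1_{\mathcal E}\exp\Big\{-\sum_{j\in J}T_j(Q_j,Q_j')\Big\}\Big]\le\exp\big\{-aD_J^2(\mathbf Q,\mathbf Q')+AD_J^2(\mathbf P,\mathbf Q)+A\big\}.\tag{2.2}$$

Likelihood ratio tests satisfy a bound of this form in Gaussian noise. In (2.2), the $m$ unknown links together cost only the last term $A$.

### 2.3 Heterogeneity Aggregation via Penalized Selection

Put $T(\mathbf Q,\mathbf Q')=\sum_jT_j(Q_j,Q_j')$. Call a function $\operatorname{pen}:\mathcal N^m\to[0,\infty]$ *admissible* if it is somewhere finite and

$$\sum_{\mathbf Q'\in\mathcal N^m}\exp\big\{-\tfrac a2D^2(\mathbf Q,\mathbf Q')-\operatorname{pen}(\mathbf Q')\big\}\le1\quad\text{for all }\mathbf Q\in\mathcal G^m.\tag{2.3}$$

The candidates are the configurations with finite penalty. A candidate $\mathbf Q'$ *defeats* $\mathbf Q$ if $T(\mathbf Q,\mathbf Q')\le\operatorname{pen}(\mathbf Q)-\operatorname{pen}(\mathbf Q')$. Following Birgé (2006), let $\widehat{\mathbf P}$ be a candidate minimizing

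$$\operatorname{crit}(\mathbf Q)=\max\{D(\mathbf Q,\mathbf Q'):\mathbf Q'\text{ defeats }\mathbf Q\}.$$

**Proposition 2.2.** *Let $T$ be any antisymmetric statistic satisfying (2.2), and let $\operatorname{pen}$ be admissible. Put $\Omega=\min_{\mathbf Q}\{D^2(\mathbf P,\mathbf Q)+\operatorname{pen}(\mathbf Q)\}$. For every $t\ge0$,*

$$\Pr\{D^2(\widehat{\mathbf P},\mathbf P)>C(\Omega+1+t)\}\le e^{-t}+\Pr(\mathcal E^c).$$

*Moreover $ED^2(\widehat{\mathbf P},\mathbf P)\le C(\Omega+1)+2dN\Pr(\mathcal E^c)$. The same holds when the procedure is restricted to a subset $J$ of the nodes.*

## 3 Theoretical Guarantees

Fix $s>1$ with $s\ge d/2$, and fix $L\ge1$ and $\kappa>0$. We impose the following conditions at every node.

- **(A1) The Covariates.** The law of $x$ is unknown and common to the nodes, and $E\exp\{(v^\top x)^2/L^2\}\le2$ for all unit vectors $v$.
- **(A2) The Density.** The index $\beta_j^\top x$ has a density bounded by $L$.
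- **(A3) The Smoothness and Moment Bound.** Let $s_0=\lceil s\rceil-1$. The derivative tensors of $g_j$ of orders $0,\dots,s_0$ are bounded by $L$ in operator norm, and the last one is $(s-s_0)$-Hölder with constant $L$. Also $E(Y^2\mid x)\le L^2$.
- **(A4) The Identifiability.** For every $Q\in\mathcal G$ of rank at most $d_j$ and every measurable $\phi$,
$$E\{f_j(x)-\phi(Qx)\}^2\ge\kappa^2\|P_j-Q\|_F^2 .$$

A common sub-Gaussian covariate law and a bounded index density are also assumed by Li et al. (2026). Their bandwidth conditions force link smoothness above $(d+1)/2$, which is more than we need. We drop their lower bound on the density, all smoothness of the design, and their restrictions on $n_j$ and $H$.

The two sets of hypotheses are not literally nested, because (A3) and (A4) are global. Condition (A4) replaces their initial estimator and their invertible curvature matrix. That matrix annihilates directions inside the span of $\beta_j$, so it can be nondegenerate only transversally, and (A4) is the global form of this requirement. It has a simple sufficient condition.

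**Proposition 3.1.** *Assume (A3), and let $\varrho,c_1>0$. Suppose that $W^\top x$ has density at least $c_1$ on the centered ball of radius $3\varrho$ whenever $W$ has at most $2d$ orthonormal columns. Suppose also that $\int_{|u|\le\varrho}\nabla g_j\nabla g_j^\top du\succeq c_1I$. Then (A4) holds with $\kappa$ depending only on $(d,s,L,\varrho,c_1)$.*

### 3.1 Nonasymptotic Error Bound and Model-Free Prediction

Let $H_j^2=\sum_l(n_l/N)\|P_l-P_j\|_F^2$. Then $H_j$ is at most the diameter $H=\max_{j,l}\|P_j-P_l\|_F$.

**Theorem 3.1 (Node-wise Error Bound).** *Assume (A1)–(A4). For each $t\ge1$ there are estimators $\widehat P_j$, not using $H_j$ or $d_j$, such that for every $j$, with probability at least $1-Ce^{-t}$,*

$$\|\widehat P_j-P_j\|_F\le C\Big\{\sqrt{\frac{p+t}N}+H_j\wedge\sqrt{\frac{p+t}{n_j}}\Big\}.\tag{3.1}$$

*There is also an estimator $\bar P$, free of $t$, with $E\|\bar P-P_j\|_F^2\le C(p/N+H_j^2)$ for every $j$.*

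First, for fixed $p$ and $H\lesssim n_j^{-1/2}$, the estimator $\bar P$ already gives (1.1). Bound (3.1) extends it to all heterogeneity levels and sample sizes, and replaces the diameter by an average distance.

Second, projections of different ranks are at distance at least one. Whenever the right side of (3.1) is below one, $\widehat P_j$ therefore selects $d_j$ correctly with the stated probability.

Third, for a new covariate $x$, (A1) gives $E_x|(\widehat P_j-P_j)x|^2\le L^2\|\widehat P_j-P_j\|_F^2$. Every upper bound in this paper thus also bounds the model-free prediction error of Li et al.

### 3.2 Risk Equivalence under Arbitrary Heterogeneity

For an estimator with values in $\mathcal G^m$, define

$$\operatorname{Risk}(\widehat{\mathbf P},\mathbf P)=\sup E\,D^2(\widehat{\mathbf P},\mathbf P)/N,$$

where the supremum is over all data distributions with projections $\mathbf P$ that satisfy (A1)–(A4). We compare this with the Gaussian experiment

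$$Z_j=P_j+\sigma n_j^{-1/2}\,\Xi_j,\qquad j=1,\dots,m,\tag{3.2}$$

in which the $p\times p$ matrices $\Xi_j$ have independent standard normal entries. There we write $\operatorname{Risk}_\sigma(\widetilde{\mathbf P},\mathbf P)=ED^2(\widetilde{\mathbf P},\mathbf P)/N$.

The lower bounds need the class to be large enough. We call it *rich* if $L\ge L_0$ and $\kappa\le\kappa_0$, for constants $L_0,\kappa_0$ that depend only on $(d,s)$ and are fixed in Appendix A.6.

**Theorem 3.2 (Risk Equivalence).** *There are constants $\sigma_+$ and $C$ such that the following hold for all $m$, $p$ and $n_j\ge2$.*

*(a) For every estimator $\widetilde{\mathbf P}$ in (3.2) with $\sigma=\sigma_+$, there is a semiparametric estimator $\widehat{\mathbf P}$ with*

$$\operatorname{Risk}(\widehat{\mathbf P},\mathbf P)\le C\{\operatorname{Risk}_{\sigma_+}(\widetilde{\mathbf P},\mathbf P)+p/N\}\quad\text{for all }\mathbf P\in\mathcal G^m.$$

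*(b) If the class is rich, then for every semiparametric estimator $\widehat{\mathbf P}$ there is an estimator $\widetilde{\mathbf P}$ in (3.2) with $\sigma=1/16$ such that*

$$\operatorname{Risk}_{1/16}(\widetilde{\mathbf P},\mathbf P)\le C\{\operatorname{Risk}(\widehat{\mathbf P},\mathbf P)+p/N\}\quad\text{for all }\mathbf P\in\mathcal G^m.$$

The two noise levels differ by a constant factor, which amounts to rescaling the sample sizes. The term $p/N$ is the cost of estimating a single common subspace. Taking suprema compares the minimax risks over an arbitrary set $\Theta\subset\mathcal G^m$. Since the bounds are pointwise, simultaneous adaptation to several sets transfers as well.

Part (a) derives its penalty from the risk function of $\widetilde{\mathbf P}$. For the usual structures an explicit penalty is available.

**Corollary 3.1 (Adaptive Oracle Bound).** *Let $w\ge0$ be weights on the partitions $\Pi$ of the nodes, with $\sum_\Pi e^{-w(\Pi)}\le1$. There is an estimator such that, for all $\mathbf P$,*

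$$\operatorname{Risk}(\widehat{\mathbf P},\mathbf P)\le\frac CN\min_\Pi\Big\{\sum_{G\in\Pi}\min_{Q\in\mathcal G}\sum_{j\in G}n_j\|P_j-Q\|_F^2+p|\Pi|+w(\Pi)\Big\}.$$

*In particular, one estimator attains all of the following bounds, up to a constant, without knowing $H$, $\epsilon$ or $K$.*

1. *If the diameter is at most $H$, the bound is $p/N+\sum_j(n_j/N)\{H^2\wedge(p/n_j)\}$.*
2. *If $n_j\equiv n$ and all but $\epsilon m$ nodes lie in a set of diameter $H$, it is $p/N+H^2+\epsilon\{p+\log(e/\epsilon)\}/n$.*
3. *If $n_j\equiv n$ and the nodes form $K$ groups of diameter at most $H$, it is $Kp/N+H^2+(\log K)/n$.*

For example, take two internally homogeneous groups with orthogonal subspaces, and $n\ge p$. A bound based on the diameter gives $p/n$. Item 3 gives $p/N+1/n$, which is smaller by a factor of order $p\wedge m$.

### 3.3 Minimax Lower Bound with Heterogeneity Constraints

Let $\Theta(H)$ be the set of configurations of diameter at most $H$.

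**Theorem 3.3 (Minimax Lower Bound).** *If the class is rich, $N\ge p$ and $0\le H\le1$, then*

$$\inf_{\widehat{\mathbf P}}\sup_{\mathbf P\in\Theta(H)}\operatorname{Risk}(\widehat{\mathbf P},\mathbf P)\ge c\Big\{\frac pN+\sum_j\frac{n_j}N\Big(H^2\wedge\frac p{n_j}\Big)\Big\}.$$

*This holds even if all $d_j$ are known to equal $d$.*

Item 1 of Corollary 3.1 is therefore sharp in $p$, $H$ and all the sample sizes.

### 3.4 One Round of Communication

The tests above pool the unlabeled covariates. Larger nodes can avoid this, and may then have different covariate laws.

**Corollary 3.2.** *Let each node satisfy (A1)–(A4) with its own covariate law, and let $n_j\ge C_0p\log N$ for all $j$. Build $T_j$ from the pairs of node $j$ alone. Then Theorem 3.2(a) and Corollary 3.1 hold with the additional term $CN^{-1}\sum_jn_j^{1-2s/d}$. Each node sends only its table of values $T_j(Q,Q')$, once.*

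For equal sample sizes, the additional term is $O(p/N)$ when $N\le pn^{2s/d}$.

## 4 Conclusion

Unknown node-specific links, unknown structural dimensions and an unknown common design change the attainable risk only through constants and the term $p/N$. This holds whatever the pattern of heterogeneity. The rate (1.1) is one case of the equivalence, and it needs neither large nodes nor small heterogeneity.

Our estimators use the constants $(d,s,L,\kappa)$ and search over nets of exponential size, and the tables in Corollary 3.2 are large. We make no claim to improve the algorithmic results of Li et al. (2026). It remains open which risk functions are attainable in polynomial time with short messages.

## Appendix: Proofs

### A.1 Preliminaries

**Lemma A.1.** *Let $P,Q\in\mathcal G$.*

*(i) If their ranks differ, then $\|P-Q\|_F\ge1$.*

*(ii) If their ranks agree, any orthonormal bases $\beta,U$ of their ranges satisfy $\|P-Q\|_F\le2\|\beta-U\|_F$. Given $U$, one can choose $\beta$ with $\|\beta-U\|_F\le\|P-Q\|_F$.*

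*(iii) An $\varepsilon$-separated subset of a ball of radius $t$ in $\mathcal G$ has at most $d(1+8t/\varepsilon)^{pd}$ points.*

*Proof.* We have $\|P-Q\|_F^2=\operatorname{rank}P+\operatorname{rank}Q-2\operatorname{tr}(PQ)$, and $\operatorname{tr}(PQ)$ is at most the smaller rank. This gives (i).

The first claim of (ii) follows from $P-Q=(\beta-U)\beta^\top+U(\beta-U)^\top$. For the second, rotate $\beta$ so that $U^\top\beta$ is symmetric with eigenvalues $c_i\in[0,1]$. Then $\|\beta-U\|_F^2=2\sum(1-c_i)\le2\sum(1-c_i^2)=\|P-Q\|_F^2$.

For (iii), fix one point of each rank and choose the bases of the other points of that rank as in (ii). These bases are $\varepsilon/2$-separated in a Euclidean ball of radius $2t$ and dimension at most $pd$. Comparing volumes gives the bound. ∎

To *align* $\beta_j$ with a basis means to rotate it as in (ii) and to rotate $g_j$ accordingly. This preserves (A1)–(A4). By (A3), $\nabla g_j$ is $\alpha$-Hölder with constant $L$, where $\alpha=\min(s-1,1)$.

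Jensen's inequality and (A1) give

$$E\exp(|\Gamma^\top x|^2/L^2)\le2\quad\text{whenever }\|\Gamma\|_F\le1.\tag{A.1}$$

For a unit vector $v$, Markov's inequality gives $\Pr\{\int(v^\top x)^2d\mu>4L^2\}\le2^Me^{-4M}$. Apply this on a $1/4$-net of the sphere with at most $9^p$ points. If $M\ge p$, then with probability at least $1-2e^{-M}$,

$$\int|\Gamma^\top x|^2d\mu\ \vee\int|\Gamma^\top x|^2d\mu'\le8L^2\|\Gamma\|_F^2\quad\text{for all }\Gamma.\tag{A.2}$$

By (A2), the points of each pool are almost surely distinct.

We use the following inequality of Carlen, Lieb and Loss (2006, Theorem 1.1). If $\pi$ is a uniform random permutation of $\{1,\dots,M\}$ and $F_1,\dots,F_M$ are nonnegative functions on this set, then

$$E\prod_{i=1}^MF_i(\pi(i))\le\prod_{i=1}^M\Big\{\frac1M\sum_{l=1}^MF_i(l)^2\Big\}^{1/2}.\tag{A.3}$$

### A.2 Proof of Proposition 2.1

Fix a listed pair $(Q,Q')$ and a node $j$, and drop $j$ from $f_j,g_j,\beta_j$. Put

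$$\rho=\|P_j-Q\|_F,\qquad\rho'=\|P_j-Q'\|_F,\qquad\omega=M^{-s/d}.$$

For every link $g$ satisfying (A3) on $\mathbb R^{\operatorname{rank}Q}$, Taylor expansion on each cube gives

$$\|\mathcal R\,g(U^\top\cdot)\|_\mu\le C\omega.\tag{A.4}$$

**Lemma A.2.** *The constants $R,\theta$ can be chosen so that, if $\operatorname{rank}Q\le d_j$, then $\|\mathcal Rf\|_\mu\ge\kappa\rho/2$ with probability at least $1-Ce^{-cM}$.*

*Proof.* Assume $\rho>0$. If $\operatorname{rank}Q=d_j$, align $\beta$ with $U$ and put $f^0(x)=g(U^\top x)$. Otherwise put $f^0=0$. Let $y=(f-f^0)/\rho$. In the first case $|y|\le L|(\beta-U)^\top x|/\rho$, and in the second $|y|\le L$. By (A.1), $y$ and $|U^\top x|$ have sub-Gaussian tails with constants depending only on $(d,L)$.

Let $\chi$ be the indicator that $U^\top x$ lies in the cubes and $|y|\le R$. Put $\phi(U^\top x)=E(y\mid U^\top x,\chi=1)$, taken to be zero where undefined, and $\xi=\chi(y-\phi)$. Then $|\phi|\le R$. Since $f^0+\rho\phi$ is a function of $Qx$, (A4) gives $E(y-\phi)^2\ge\kappa^2$. Choose $R$ so large that

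$$E(1-\chi)(y-\phi)^2\le2E(1-\chi)(y^2+R^2)\le\kappa^2/4.$$

Then $E\xi^2\ge3\kappa^2/4$ and $|\xi|\le2R$. By Hoeffding's inequality, the vector $\boldsymbol\xi=(\xi(x_i))_{i\le M}$ satisfies $|\boldsymbol\xi|^2\ge M\kappa^2/2$ with probability at least $1-e^{-cM}$.

Now condition on all $(U^\top x_i,\chi(x_i))$. The coordinates of $\boldsymbol\xi$ are independent and centered, and each lies in an interval of length $2R$. Let $\mathcal W\subset\mathbb R^M$ be spanned by the values on the pool of $\chi v$, $v\in\mathcal V$, and of $\chi(f^0+\rho\phi)$. This space is fixed by the conditioning. Its dimension is at most $C(1+\theta M)$, with $C$ depending only on $(d,s)$.

Let $\Pi_{\mathcal W}$ be the projection onto $\mathcal W$, and let $Z$ be an independent standard normal vector in $\mathcal W$. Hoeffding's lemma gives

$$E\exp\frac{|\Pi_{\mathcal W}\boldsymbol\xi|^2}{4R^2}=E\exp\frac{Z^\top\boldsymbol\xi}{\sqrt2R}\le E\exp\frac{|Z|^2}4=2^{\dim\mathcal W/2}.$$

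For small $\theta$, Markov's inequality yields $|\Pi_{\mathcal W}\boldsymbol\xi|^2\le M\kappa^2/4$ with probability at least $1-Ce^{-cM}$. Finally $\chi f=\rho\xi+\chi(f^0+\rho\phi)$, so

$$M\|\mathcal Rf\|_\mu^2\ge\min_{v\in\mathcal V}\sum_i\chi(x_i)\{f(x_i)-v(x_i)\}^2\ge\rho^2\big(|\boldsymbol\xi|^2-|\Pi_{\mathcal W}\boldsymbol\xi|^2\big)\ge M\kappa^2\rho^2/4.\qquad∎$$

In the next lemma $\epsilon_0\le(8d)^{-1/2}$. Hence $\rho'\le\epsilon_0\delta$ implies $\rho'\le1/2$, and so $d_j=r$. We then align $\beta$ with $V$. Put $f^1(x)=g(U^\top x)$ if $\delta\le\delta_0$, and $f^1=0$ otherwise.

**Lemma A.3.** *The constants $\delta_0,b,\tau,\gamma,\epsilon_0$ can be chosen so that, if $\rho'\le\epsilon_0\delta$, then $e=\mathcal Lf-f+f^1$ satisfies $\|e\|_\mu\le\kappa\delta/8$ with probability at least $1-Ce^{-cM}$.*

*Proof.* Let $\nu$ be the law of $u=V^\top x$, and let $\zeta\in(0,1)$ and $b\le1$. The constants are chosen in the order $\delta_0$, $\zeta$, $\tau$, $\gamma$, $b$, $\epsilon_0$. Decreasing $\epsilon_0$ makes $\rho'$ as small as we wish.

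*Step 1: most of the mass lies in good cubes.* Choose $R_1$, depending only on $(\zeta,d,L)$, with $\nu(|u|>R_1)\le\zeta$. Put $\tau=\zeta/\{2(2R_1+2)^d\}$. Call a cube heavy if $\nu(B)\ge2\tau b^r$. At most $\{(2R_1+2)/b\}^r$ cubes meet the ball of radius $R_1$, so the cubes that are not heavy have total mass at most $2\zeta$.

Fix a heavy cube $B$, a unit vector $v$, a number $t$ and $h\in(0,1]$. Suppose that $u\in B$, $|v^\top u-t|\le hb$ and $|(\beta-V)^\top x|\le hb$. Then $\beta^\top x$ lies in the intersection of a fixed slab of width $4hb$ with a fixed ball of radius $(\sqrt d+1)b$. By (A2) and Markov's inequality,

$$\nu\{u\in B:|v^\top u-t|\le hb\}\le C_dLhb^r+L^2\rho'^2/(hb)^2,$$

where $C_d\ge1$ depends only on $d$. Take $h=\tau/(2C_dL)$. For small $\epsilon_0$, the right side is at most $\tau b^r\le\nu(B)/2$. Thus the covariance of $\nu(\cdot\mid B)$ is at least $h^2b^2I/2$. Put $\gamma=h^2/4$, which does not depend on $b$.

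There are at most $(2\tau b^d)^{-1}$ heavy cubes. Apply Hoeffding's inequality to the moments of orders $0,1,2$ of $u$ about the center of each. With probability at least $1-Ce^{-cM}$, all heavy cubes are good. We assume this, and (A.2) for $\mu'$.

*Step 2: accuracy on good cubes.* Let $B$ be good, let $\mu_B'$ be the conditional pool, and let $u_0\in B$. When $u\in B$,

$$f(x)=g(u_0)+\nabla g(u_0)^\top(u-u_0)+\operatorname{rem}(x),\qquad|\operatorname{rem}(x)|\le L(\sqrt d\,b)^{1+\alpha}+L|(\beta-V)^\top x|.$$

By (A.2), $\|\operatorname{rem}\|_{\mu_B'}\le Cb^{1+\alpha}+C\rho'(\tau b^d)^{-1/2}$. The slope is exact on affine functions of $u$, and every function $F$ satisfies

$$|\bar F_B|\le\|F\|_{\mu'_B},\qquad|v_B(F)|\le\|F\|_{\mu_B'}/(b\sqrt\gamma).\tag{A.5}$$

For small $b$, and then small $\epsilon_0$, both $|\bar f_B-g(u_0)|$ and $|v_B(f)-\nabla g(u_0)|$ are therefore at most $\zeta$. On cubes that are not good, they are at most $L$. So both errors are bounded by $z(u_0)$, where $z=\zeta+L1_{\{\text{not good}\}}$. By Step 1, $\int z^4d\nu\le C\zeta$.

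*Step 3: the second pool.* Condition on the first pool. If $\delta>\delta_0$, then

$$|e(x)|\le z(u)+L|(\beta-V)^\top x|.$$

If $\delta\le\delta_0$, put $\Delta=(V-U)^\top x$ and expand $g(U^\top x)$ around $u$. This gives

$$|e(x)|\le z(u)|\Delta|+L|\Delta|\min(2,|\Delta|^\alpha)+L|(\beta-V)^\top x|.$$

In both cases, (A.1) and the Cauchy–Schwarz inequality yield

$$Ee^2/\delta^2\le C\big(\delta_0^{2\alpha}+\zeta^{1/2}\delta_0^{-2}+\epsilon_0^2\big),$$

with $C$ depending only on $(d,s,L)$. Choose $\delta_0$, $\zeta$ and $\epsilon_0$ to make this at most $\kappa^2/128$. The same pointwise bounds show that $e^2/\delta^2$ has bounded sub-exponential norm. Bernstein's inequality gives $\|e\|_\mu^2\le\kappa^2\delta^2/64$ with probability at least $1-Ce^{-cM}$. ∎

**The event $\mathcal E$.** Let $\mathcal E$ be the event that (A.2) holds, together with the conclusions of Lemmas A.2 and A.3 for all nodes and listed pairs to which they apply. It depends on the data only through the pools. By Lemma A.1(iii), $\log(m|\mathcal N|^2)\le Cp\log(eN/p)$. For large $C_0$, a union bound gives $\Pr(\mathcal E^c)\le Ce^{-cN}$.

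**Moments on $\mathcal E$.** By (A.5) and the mass bound for good cubes, $|\mathcal LF(x)|\le C\|F\|_{\mu'}G(x)$ for every $F$. Here $G=1$ if $\delta>\delta_0$, and $G(x)=|(V-U)^\top x|$ otherwise. In both cases $\|G\|_\mu\le C\delta$.

The functional $F\mapsto\mathcal LF(x)$ is represented in $L^2(\mu')$ by $x'\mapsto M\mathcal L1_{\{x'\}}(x)$, whose norm is therefore at most $CG(x)$. Since $\mathcal R$ is a contraction,

$$\|k\|_{\mu'\otimes\mu}\le C\delta,\qquad\|\mathcal Lf\|_\mu\le C\delta.\tag{A.6}$$

We also have $\|\mathcal Rf\|_\mu\le C(\rho+\omega)$. When $\operatorname{rank}Q=d_j$, this follows from alignment, (A.2) and (A.4). Otherwise it follows from $|f|\le L\le L\rho$. Hence $S=\langle\mathcal Rf,\mathcal Lf\rangle_\mu$ satisfies

$$|S|\le C\delta(\rho+\omega).\tag{A.7}$$

Suppose that $\rho'\le\epsilon_0\delta$. Then $\rho\ge\delta/2$ and $\operatorname{rank}Q\le d_j$, so $\eta=\|\mathcal Rf\|_\mu\ge\kappa\delta/4$ by Lemma A.2. Write $\mathcal Lf=f+e-f^1$. Lemma A.3 and (A.4) give

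$$S\ge\eta^2-\eta\kappa\delta/8-C\eta\omega\ge\eta^2/4-C\omega^2\ge\kappa^2\delta^2/64-C\omega^2.\tag{A.8}$$

Put $\bar S=S-\kappa^2\delta^2/128$. We claim that, whatever $P_j$ is,

$$-\bar S\ge\frac{\kappa^2\delta^2}{256}-C(\rho^2+\omega^2),\qquad\bar S\ge\frac{\kappa^2\delta^2}{256}-C(\rho'^2+\omega^2).\tag{A.9}$$

The first bound follows from (A.7). The second follows from (A.8) when $\rho'\le\epsilon_0\delta$. Otherwise $\delta+\rho\le C\rho'$, and it follows from (A.7).

**The exponential bound.** Condition on the pools. By (A1), the sequences $(x_i')$ and $(x_i)$ are independent uniform orderings of them. Given these orderings, the responses are independent.

Let $j\in J$ with $\delta_j=\|Q_j-Q_j'\|_F>0$. Since $\psi$ is odd, $T_j(Q_j,Q_j')=\frac12\sum_{i\in I_j}\psi(\lambda\widetilde X_i)$. Here $\widetilde X_i=X_i$ if $Q_j$ is the second member of its listed pair, and $\widetilde X_i=-X_i$ otherwise. Keeping the kernel fixed, put

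$$F_i(x',x)=E\big[\exp\{-\psi(\lambda\widetilde X_i)/2\}\mid x_i'=x',\,x_i=x\big].$$

Put $F_i=1$ for all other pairs $i$. We have $e^{-\psi(z)}\le1-z+z^2/2$ for every real $z$, so Jensen's inequality gives

$$F_i^2\le1-\lambda E(\widetilde X_i\mid x',x)+\tfrac12\lambda^2E(\widetilde X_i^2\mid x',x).$$

Integrate this against $\mu'\otimes\mu$. By (2.1), the first moment becomes $\pm\bar S$, which (A.9) bounds from below. By (A3) and (A.6), the second moment is at most $C\delta_j^2$. For a small constant $\lambda$, we obtain on $\mathcal E$

$$\|F_i\|_{\mu'\otimes\mu}\le\exp\big\{-c\delta_j^2+C\|P_j-Q_j\|_F^2+C\omega^2\big\}.$$

Apply (A.3) to the ordering of the second pool and then to that of the first. This gives

$$E\Big[\exp\Big\{-\sum_{j\in J}T_j(Q_j,Q_j')\Big\}\,\Big|\,\mu',\mu\Big]\le\prod_{i=1}^M\|F_i\|_{\mu'\otimes\mu}.$$

Finally $n_j/3\le|I_j|\le n_j/2$, and $M\omega^2\le1$ because $s\ge d/2$. This proves (2.2). ∎

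### A.3 Proof of Proposition 2.2

Let $\mathbf Q$ attain $\Omega$. By antisymmetry, one of any two candidates defeats the other. Hence

$$D(\widehat{\mathbf P},\mathbf Q)\le\max\{\operatorname{crit}(\widehat{\mathbf P}),\operatorname{crit}(\mathbf Q)\}=\operatorname{crit}(\mathbf Q).$$

By Markov's inequality and (2.2), the probability that $\mathcal E$ holds and $\mathbf Q'$ defeats $\mathbf Q$ is at most

$$\exp\{\operatorname{pen}(\mathbf Q)-\operatorname{pen}(\mathbf Q')-aD^2(\mathbf Q,\mathbf Q')+AD^2(\mathbf P,\mathbf Q)+A\}.$$

Summing over $D^2(\mathbf Q,\mathbf Q')>u$ and using (2.3), we get

$$\Pr\{\mathcal E,\ \operatorname{crit}^2(\mathbf Q)>u\}\le\exp\{-au/2+\operatorname{pen}(\mathbf Q)+AD^2(\mathbf P,\mathbf Q)+A\}.$$

The triangle inequality gives the probability bound, and integration gives the expectation bound. The argument is the same for a subset of the nodes. ∎

### A.4 Proofs of Corollary 3.1 and Theorem 3.1

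We assume $N\ge C_0p$, since otherwise the claims follow from $\|P-Q\|_F^2\le2d$.

For a set $G$ of nodes, put $n_G=\sum_{j\in G}n_j$. Let $\mathcal N_G$ be a maximal $(p/n_G)^{1/2}$-separated subset of $\mathcal N$. Every point of $\mathcal G$ is within $2(p/n_G)^{1/2}$ of $\mathcal N_G$.

Given $(Q_j)_{j\in G}$, let $Q_0$ minimize $\sum_{j\in G}n_j\|Q_j-Q\|_F^2$ over $Q\in\mathcal G$. Then $n_G\|Q-Q_0\|_F^2\le4\sum_{j\in G}n_j\|Q_j-Q\|_F^2$ for every $Q$. Counting in shells around $Q_0$ with Lemma A.1(iii) gives

$$\sum_{Q\in\mathcal N_G}\exp\Big\{-\frac a2\sum_{j\in G}n_j\|Q_j-Q\|_F^2\Big\}\le\sum_{i\ge0}d(8i+9)^{pd}e^{-ai^2p/8}\le e^{C_1p}.\tag{A.10}$$

**Corollary 3.1.** For each $\Pi$, take the configurations that are constant on every block $G$, with value in $\mathcal N_G$. Give them the penalty $C_1p|\Pi|+w(\Pi)$, using the smallest value if a configuration arises more than once. Multiplying (A.10) over the blocks shows that this penalty is admissible. Rounding the best center of each block to $\mathcal N_G$ at most doubles its squared error and adds $8p$. Proposition 2.2 now gives the oracle bound.

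For items 1–3, let $w(\Pi)$ be the smallest applicable value among the following.

- The value $l+3$, if the $l$ largest nodes are singletons and the rest form one block. Ties in size are broken in a fixed way.
- The value $l\log(em/l)+l+3$, if some $l$ nodes are singletons and the rest form one block.
- The value $m\log K+K+3$, if $|\Pi|=K$.

Since $\binom ml\le(em/l)^l$ and there are at most $K^m$ partitions with $K$ blocks, $\sum e^{-w}\le1$. For item 1, take as singletons the nodes with $n_jH^2>p$. For item 2, take as singletons the outlying nodes. For item 3, take the true groups. ∎

**Theorem 3.1.** Apply the construction to the single block of all nodes, with penalty $C_1p$, and call the common value $\bar P$. Here $\Omega\le C(NH_j^2+p)$ for every $j$. Moreover $N\|\bar P-P_j\|_F^2\le2D^2((\bar P,\dots,\bar P),\mathbf P)+2NH_j^2$. Proposition 2.2 gives the expectation bound.

Bound (3.1) is trivial if $t>cN$, so we may assume $\Pr(\mathcal E^c)\le Ce^{-t}$. Apply Proposition 2.2 also with $J=G=\{j\}$, and call the result $\check P_j$. With probability at least $1-Ce^{-t}$,

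$$\|\bar P-P_j\|_F\le C\Big\{\sqrt{(p+t)/N}+H_j\Big\},\qquad\|\check P_j-P_j\|_F\le\varrho_j:=C_2\sqrt{(p+t)/n_j}.$$

Set $\widehat P_j=\bar P$ if $\|\bar P-\check P_j\|_F\le2\varrho_j$, and $\widehat P_j=\check P_j$ otherwise. In the first case $\|\bar P-P_j\|_F\le3\varrho_j$, and in the second $\|\bar P-P_j\|_F>\varrho_j$. In both cases the error is at most $3\min(\|\bar P-P_j\|_F,\varrho_j)$, which gives (3.1). ∎

### A.5 Proof of Proposition 3.1

Drop the index $j$, and let $Q\ne P$ have rank at most that of $P$. Put $\eta=\|(I-Q)\beta\|_{\rm op}\le1$. Then $\|P-Q\|_F^2\le2\|(I-Q)\beta\|_F^2\le2d\eta^2$. A leading left singular vector $v$ of $(I-Q)\beta$ satisfies $Qv=0$ and $|\beta^\top v|=\eta$.

Let $W=(\beta,W_1)$ be an orthonormal basis of the sum of the ranges of $P$ and $Q$. This space contains $v$. Write $z=(u,z_1)$ accordingly, and put $e(z)=g(u)-\phi(QWz)$. Then $e(W^\top x)=f(x)-\phi(Qx)$. For $0<t\le\varrho$,

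$$e(z+tW^\top v)-e(z)=g(u+t\beta^\top v)-g(u).$$

Square this identity and integrate over $|u|\le\varrho$, $|z_1|\le\varrho$. Both arguments of $e$ stay in the ball of radius $3\varrho$. With constants now depending on $(d,s,L,\varrho)$, Taylor expansion gives

$$\frac4{c_1}E\{f(x)-\phi(Qx)\}^2\ge c\int_{|u|\le\varrho}\{g(u+t\beta^\top v)-g(u)\}^2du\ge c\,t^2\eta^2\big(c_1/2-Ct^{2\alpha}\big).$$

Choosing $t$ to be a small constant proves (A4). ∎

### A.6 Proof of Theorem 3.2

**Lemma A.4.** *Let $\{\mathbb Q_{\mathbf P}:\mathbf P\in\mathcal G^m\}$ be an experiment with $\operatorname{KL}(\mathbb Q_{\mathbf P},\mathbb Q_{\mathbf Q})\le\Lambda D^2(\mathbf P,\mathbf Q)$, where $0<16\Lambda\le a$. Suppose that some estimator has expected loss $D^2$ at most $\mathfrak r(\mathbf P)<\infty$ at every $\mathbf P$. Then there is an admissible penalty with $\Omega\le C\{\mathfrak r(\mathbf P)+p\}$ for every $\mathbf P$.*

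*Proof.* For $l\ge0$, put $\eta_l^2=4^lp$. Let $\mathcal A_l$ be a maximal $4\eta_l$-separated subset of $\{\mathbf P:\mathfrak r(\mathbf P)\le\eta_l^2\}$ in the metric $D$.

Fix $\mathbf Q\in\mathcal G^m$ and $u\ge0$, and suppose that $K$ points of $\mathcal A_l$ satisfy $D^2(\mathbf Q,\cdot)\le u$. Under each of them, the estimator falls within $2\eta_l$ of the truth with probability at least $3/4$. These $K$ events are disjoint. Fano's inequality with reference measure $\mathbb Q_{\mathbf Q}$ gives $\frac34\log K\le\log2+\Lambda u$, so $K\le3e^{2\Lambda u}$. Hence

$$\sum_{\mathbf P'\in\mathcal A_l}e^{-4\Lambda D^2(\mathbf Q,\mathbf P')}\le\int_0^\infty4\Lambda e^{-4\Lambda u}\cdot3e^{2\Lambda u}\,du=6.$$

Round each $\mathbf P'\in\mathcal A_l$ to a point $\mathbf Q'\in\mathcal N^m$ with $D^2(\mathbf P',\mathbf Q')\le p$. Give $\mathbf Q'$ the penalty $ap/2+l+3$, using the smallest $l$ for which it arises. Since

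$$\tfrac a2D^2(\mathbf Q,\mathbf Q')\ge4\Lambda D^2(\mathbf Q,\mathbf P')-ap/2,$$

the sum in (2.3) is at most $6\sum_{l\ge0}e^{-l-3}<1$.

Given $\mathbf P$, take the least $l$ with $\mathfrak r(\mathbf P)\le\eta_l^2$. Then $\eta_l^2\le4\mathfrak r(\mathbf P)+p$. Some candidate lies within $5\eta_l$ of $\mathbf P$ and has penalty at most $C\eta_l^2$. ∎

**Part (a).** The claim is trivial if $N<C_0p$. Experiment (3.2) has $\Lambda=1/(2\sigma^2)$. Take $\sigma_+^2=8/a$ and $\mathfrak r=N\operatorname{Risk}_{\sigma_+}(\widetilde{\mathbf P},\cdot)$. Lemma A.4 and Propositions 2.1 and 2.2 give the result.

**Part (b).** Let $\mathbb Q_{\mathbf P}$ be the law of the data when, at node $j$,

$$x\sim N(0,I_p),\qquad Y=\exp(-|P_jx|^2/2)+\varepsilon,\tag{A.11}$$

with independent standard normal noise $\varepsilon$. The link is $u\mapsto e^{-|u|^2/2}$. Conditions (A1)–(A3) hold for some $L_0(d,s)$. Proposition 3.1 with $\varrho=1$ gives (A4) for some $\kappa_0(d,s)$. Thus every rich class contains (A.11).

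The link is $1$-Lipschitz, is rotation invariant, and takes values in $[0,1]$. Lemma A.1(ii) for equal ranks and Lemma A.1(i) for unequal ranks therefore give

$$\operatorname{KL}(\mathbb Q_{\mathbf P},\mathbb Q_{\mathbf Q})\le\tfrac12D^2(\mathbf P,\mathbf Q).\tag{A.12}$$

In experiment (3.2), let $T(\mathbf Q,\mathbf Q')$ be one quarter of the log likelihood ratio of $\mathbf Q$ to $\mathbf Q'$. Using $D^2(\mathbf P,\mathbf Q')\ge D^2(\mathbf Q,\mathbf Q')/2-D^2(\mathbf P,\mathbf Q)$, we find

$$\log Ee^{-T}=\frac{D^2(\mathbf P,\mathbf Q)-D^2(\mathbf P,\mathbf Q')}{8\sigma^2}+\frac{D^2(\mathbf Q,\mathbf Q')}{32\sigma^2}\le-\frac{D^2(\mathbf Q,\mathbf Q')}{32\sigma^2}+\frac{D^2(\mathbf P,\mathbf Q)}{4\sigma^2}.$$

For $\sigma=1/16$, this is (2.2) with $a=8$, $A=64$ and $\Pr(\mathcal E)=1$. Apply Lemma A.4 to (A.11), with $\Lambda=1/2$ and $\mathfrak r=N\operatorname{Risk}(\widehat{\mathbf P},\cdot)$. Proposition 2.2, applied in the Gaussian experiment, gives the result. ∎

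### A.7 Proof of Theorem 3.3

We work in model (A.11). Put $q=p-d\ge p/(d+1)$, and let $e_1,\dots,e_p$ be the standard basis. For $h\in\mathbb R^q$ with $|h|<1$, let $P(h)$ project onto the span of

$$e_1,\dots,e_{d-1},\qquad(1-|h|^2)^{1/2}e_d+\sum_{i=1}^qh_ie_{d+i}.$$

Then $\|P(h)-P(0)\|_F=\sqrt2|h|$.

Take $P_j=P(h^{(j)})$ with $h^{(j)}\in\{\pm\epsilon_j\}^q$ and $\epsilon_j^2=\min(H^2/q,1/n_j)/16$. All these configurations lie in $\Theta(H)$. Changing one sign changes $P_j$ by at most $4\epsilon_j$. By (A.12), the corresponding divergence is at most $1/2$, so the total variation distance is at most $1/2$.

Entry $(d,d+i)$ of $P_j$ equals $\pm\epsilon_j(1-q\epsilon_j^2)^{1/2}$, according to the $i$th sign, and $q\epsilon_j^2\le1/16$. Assouad's lemma, applied to these entries, gives

$$\sup ED^2\ge c\sum_jn_jq\epsilon_j^2\ge c\sum_j\min(n_jH^2,p).$$

Next, use the same $h\in\{\pm(16N)^{-1/2}\}^q$ at all nodes. Here $|h|^2\le1/16$ because $N\ge p$, and changing one sign again costs divergence at most $1/2$. The same argument gives $\sup ED^2\ge cq$. The maximum of the two bounds is at least half their sum. ∎

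### A.8 Proof of Corollary 3.2

Run the argument of Appendix A.2 at each node, with $M_j=\lfloor n_j/2\rfloor$ in place of $M$. Since $\log|\mathcal N|\le Cp\log N$, the total failure probability is at most $C|\mathcal N|^2\sum_je^{-cM_j}\le C/N$ for large $C_0$.

The nodes are independent, so (A.3) may be applied to each of them separately. This gives (2.2) with its last term $A$ replaced by $A\sum_jn_j^{1-2s/d}$. That term passes additively through the proof of Proposition 2.2, and the event $\mathcal E^c$ contributes $O(1)$ to $ED^2$. The penalties are unchanged. ∎
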